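# On Generic Well-Posedness of Quadratic Scalarization for Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogut and Manzo reduced a vector optimization problem with an epi-lower semicontinuous objective to the minimization of a squared norm, and obtained a generalized efficient solution provided the minimizer is unique. We replace their scalar problem by a least-squares problem with a sequence of reference points. Under their hypotheses on the vector problem, the new problem is always solvable. For a dense $G_\delta$ set of parameters it is well-posed in the objective space and has only efficient solutions, and the resulting values are weak-$*$ dense in the set of all efficient values. If the objective space is separable, Gaussian parameters have these properties almost surely. We then remove compactness: in an arbitrary Banach space, generic well-posedness in norm holds for all problems with closed bounded image if and only if the ordering cone is fully regular. If the space is $q$-uniformly convex and the cone is normal, such problems have growth of order $q$ for a dense set of parameters, and this exponent is optimal in $\ell_q$. The problem need not be convex, and the cone need not be solid.

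**Keywords:** vector optimization; quadratic scalarization; efficient solutions; generic well-posedness; fully regular cones

**AMS Subject Classification:** 90C29; 90C48; 49K40; 46B40

## 1. Introduction

This paper deals with the scalarization of the problem

$$\text{Minimize } f(x)\ \text{ with respect to the cone } \Lambda\ \text{ over } x\in X_{ad},\tag{1}$$

where $f$ takes values in a real Banach space $Y$ and $\Lambda\subset Y$ is a closed convex pointed cone whose interior may be empty. Kogut and Manzo [1] study (1) when $Y$ is the dual of a separable space, $\Lambda$ is dual to a reproducing cone, $X_{ad}$ is weakly sequentially compact, and $f$ is epi-lower semicontinuous and locally bounded below. They start from the Pascoletti–Serafini problem [2]

$$\gamma\to\inf\quad\text{subject to}\quad x\in X_{ad},\ \ \gamma\in\mathbb R,\ \ f(x)\le_\Lambda\eta+\gamma\zeta,\tag{2}$$

and rewrite it as the minimization of a squared norm in an auxiliary space. Their main result [1, Theorem 6.1] says that a *unique* minimizer gives a generalized efficient solution, and that every efficient solution comes from a minimizer for suitable parameters.

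That theorem offers no way of meeting its uniqueness hypothesis, and the difficulty is real. Already in the plane, (2) can have non-efficient minimizers for an open set of parameters. In $\ell_2$ it can be infeasible for all parameters outside a meagre set (Example 5.1). A different scalar problem is therefore needed. We keep the quadratic cost and consider

$$\sum_{n=1}^\infty2^{-n}\|z_n\|^2\to\inf\quad\text{subject to}\quad x\in X_{ad},\ \ f(x)\le_\Lambda\eta_n+z_n\ \ \forall\,n\in\mathbb N.\tag{3}$$

The only parameter is the sequence $\eta=(\eta_n)$ of reference points. Our aim is to show that for (3) uniqueness of the optimal vector $f(x)$ can be proved, for generic $\eta$, instead of being assumed. The results are as follows.

1. Suppose that the above hypotheses of [1] hold, or that $f(X_{ad})$ is weakly compact and $Y,\Lambda$ are arbitrary. Then (3) is always solvable. For generic $\eta$ it is well-posed and all its solutions are efficient, and the values so obtained approximate every efficient value. Convergence is weak-$*$ in the first case and weak in the second. For separable $Y$, the reference points may be drawn independently from a nondegenerate centred Gaussian law (Theorem 6.1).
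2. If $\Lambda$ is fully regular and $f(X_{ad})$ is merely closed and bounded, then (3) is generically well-posed in norm, in every Banach space. Full regularity is also necessary for this (Theorems 6.1 and 6.2).
3. If $Y$ is $q$-uniformly convex, $\Lambda$ is normal and $f(X_{ad})$ is closed and bounded, then the cost has growth of order $q$ for a dense set of $\eta$ (Theorem 7.2). In a Hilbert space this means quadratic growth for every normal cone.

We now describe the closest earlier work. With a single constraint, (3) is equivalent to the norm-minimizing scalarization of Ararat, Ulus and Umer [3], who use it to find weakly efficient solutions of convex problems in $\mathbb R^m$. Distance functions centred at the candidate solution were used by Zaffaroni [4] to characterize efficiency, and by Miglierina, Molho and Rocca [5] to study well-posedness. The first assertion of Theorem 6.1(b) is of this kind and is not new. Conic scalarizations [6, 7] yield efficient solutions without a uniqueness assumption, but for this they use a strictly positive functional, which need not exist in our nonseparable settings. Rocca [8] obtains generic well-posedness for solid cones by perturbing the objective, whereas here the vector problem stays fixed. Klemenc and Scagliotti [9] recently proved that almost every positive weighted sum of finitely many objectives has at most one optimal vector. As they point out, weighted sums can miss the unsupported part of the efficient set. To our knowledge, generic well-posedness together with approximation of all efficient values was not available for nonconvex problems with non-solid cones.

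Several ideas in the proofs are borrowed. Lemma 3.3 is a one-sided version of the Borwein–Preiss construction [10], and the category argument follows the scheme of Deville, Godefroy and Zizler [11]. The model for our results is the generic theory of nearest points of Stechkin [12] and Lau [13]. That theory needs geometric assumptions on the space, which Theorem 6.1 does not. In Section 7 we use Stechkin's device of moving a reference point towards its nearest point, together with an auxiliary function in the spirit of Pisier's renorming [14].

## 2. Notation and Preliminaries

Throughout, $Y$ is a real Banach space and $\Lambda\subset Y$ is a closed convex cone with $\Lambda\cap(-\Lambda)=\{0\}$. We write $u\le v$ for $u\le_\Lambda v$, that is, for $v-u\in\Lambda$, and we set

$$d(u,v)=\inf\{\|z\|:\ u\le v+z\}=\operatorname{dist}(u,v-\Lambda).\tag{4}$$

This is a sublinear function of $u-v$, and

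$$d(u,v)\le\|u-v\|,\qquad d(u,w)\le d(u,v)+d(v,w),\qquad d(u,v)=0\iff u\le v.$$

Hence $d$ is convex and 1-Lipschitz in each variable, and nondecreasing in the first one. If $g$ is a real function bounded below on a set $D$ and $\alpha>0$, we put

$$L(g,\alpha)=\{p\in D:\ g(p)<\textstyle\inf_Dg+\alpha\}.$$

**Definition 2.1:** The cone $\Lambda$ is *normal* if there is $\nu>0$ such that $0\le a\le b$ implies $\|a\|\le\nu\|b\|$. It is *fully regular* if every norm bounded decreasing sequence converges in norm.

These notions and the next lemma are classical; see [15].

**Lemma 2.2:** *If a decreasing sequence $\{v_k\}$ has a weak cluster point $v$, then $v\le v_k$ for all $k$ and $d(v_k,v)\to0$. In particular, a normal cone in a reflexive space is fully regular.*

**Proof:** The set $v_k-\Lambda$ is weakly closed and contains a tail of the sequence, so $v\le v_k$. Given $\varepsilon>0$, Mazur's theorem provides a convex combination $y$ of some $v_1,\dots,v_j$ with $\|y-v\|<\varepsilon$. For $k\ge j$ we have $v_k\le y$, whence $d(v_k,v)<\varepsilon$. If $\Lambda$ is normal, then $0\le v_k-v\le y-v$ gives $\|v_k-v\|\le\nu\varepsilon$. □

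The cone is also fully regular if some $\ell\in Y^*$ satisfies $\|y\|\le\ell(y)$ on $\Lambda$. Thus the natural cone of $L^p$ is fully regular for all $1\le p<\infty$.

## 3. Almost Decreasing Sequences in Ordered Banach Spaces

In this section we describe a construction which produces almost monotone sequences, whatever choices are made in it.

**Definition 3.1:** A sequence $\{u_k\}\subset Y$ is *almost decreasing* if $\sum_kd(u_{k+1},u_k)<\infty$.

**Lemma 3.2:** *For every almost decreasing sequence $\{u_k\}$ there is a decreasing sequence $\{v_k\}$ with $\|v_k-u_k\|\to0$.*

**Proof:** Choose $w_k$ with $u_{k+1}\le u_k+w_k$ and $\sum\|w_k\|<\infty$. Put $v_k=u_k+\sum_{j\ge k}w_j$. Then $v_k-v_{k+1}=u_k+w_k-u_{k+1}\in\Lambda$. □

**Lemma 3.3:** *Let $D\subset Y$ be nonempty, $N\ge1$, $0<\delta\le1$, and let $G_N:D\to\mathbb R$ be bounded below. For $k\ge N$ choose successively an arbitrary point $p_{k+1}\in L(G_k,\delta8^{-k})$ and put*

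$$G_{k+1}=G_k+2^{-k-1}d(\cdot,p_{k+1})^2.$$

*Write $g_k=\inf_DG_k$. Then:*

*(i) $g_k+\delta8^{-k}\le g_N+\delta$ for all $k\ge N$, and $\{p_k\}$ is almost decreasing.*

*(ii) If $\Lambda$ is fully regular, $D$ is closed and bounded, and $G_N$ is lower semicontinuous in norm, then*

$$G_\infty=G_N+\sum_{n>N}2^{-n}d(\cdot,p_n)^2$$

*attains its minimum on $D$, and this minimum is at most $g_N+\delta$.*

**Proof:** Part (i). We have

$$g_k\le g_{k+1}\le G_{k+1}(p_{k+1})=G_k(p_{k+1})<g_k+\delta8^{-k}.\tag{5}$$

Summation gives the first assertion. Moreover,

$$2^{-k-1}d(p_{k+2},p_{k+1})^2=G_{k+1}(p_{k+2})-G_k(p_{k+2})<g_{k+1}+\delta8^{-k-1}-g_k<2\cdot8^{-k}.$$

Therefore $d(p_{k+2},p_{k+1})<2^{1-k}$.

Part (ii). By Lemma 3.2 and full regularity, $p_k$ converges to some $p^0\in D$. The numbers $g_k$ increase to a limit $g\le g_N+\delta$, and $G_\infty\ge g$ on $D$. For each fixed $j$, lower semicontinuity and (5) give

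$$G_j(p^0)\le\liminf_kG_j(p_{k+1})\le\lim_kG_k(p_{k+1})=g.$$

Letting $j\to\infty$, we obtain $G_\infty(p^0)=g$. □

## 4. Setting of the Vector Optimization Problem

Let $X_{ad}$ be a nonempty set, $f:X_{ad}\to Y$, and $A=f(X_{ad})$. A point $x\in X_{ad}$ is *efficient* if $A\cap(f(x)-\Lambda)=\{f(x)\}$. The set of efficient points is denoted by $\mathrm{Eff}$. We shall use the condition

$$\{u\in A:\ d(u,0)\le r\}\ \text{ is norm bounded for every } r>0.\tag{6}$$

It holds if $A$ is bounded, and also if $\Lambda$ is normal and $f$ is bounded below. We work under any one of three hypotheses, each of which comes with a topology $\tau$ on $Y$.

**(S)** $Y=V^*$ for a separable Banach space $V$, and $\tau$ is the weak-$*$ topology. The cone is $\Lambda=K^*$, where $K\subset V$ is a cone with $K-K=V$. The set $X_{ad}$ is sequentially compact in the weak topology $\sigma$ of a Banach space. Each point of $X_{ad}$ has a $\sigma$-neighbourhood on which $f$ is bounded below in the order. Finally,

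$$x_k\xrightarrow{\sigma}x\ \text{ and }\ f(x_k)\xrightarrow{\tau}\xi\quad\Longrightarrow\quad f(x)\le\xi.\tag{7}$$

**(W)** $A$ is weakly compact, and $\tau$ is the weak topology.

**(R)** $\Lambda$ is fully regular, (6) holds, the norm closure $\overline A$ is contained in $A+\Lambda$, and $\tau$ is the norm topology.

Epi-lower semicontinuity [1, Definition 3.1] implies (7), so the assumptions of [1, Theorem 6.1] imply (S). The inclusion in (R) holds whenever $A$ or $A+\Lambda$ is closed.

**Lemma 4.1:** *Assume (S) or (W). Then (6) holds, and every bounded sequence in $A$ has a subsequence which $\tau$-converges to a point of $A+\Lambda$. Moreover, each function $d(\cdot,v)$ is sequentially $\tau$-lower semicontinuous.*

**Proof:** Under (W) this follows from the Eberlein–Šmulian theorem and from the convexity and continuity of $d(\cdot,v)$.

Assume (S). Suppose that $d(f(x_k),0)\le r$ and $\|f(x_k)\|\to\infty$. Along a $\sigma$-convergent subsequence we have $b\le f(x_k)\le z_k$ for large $k$, with $b$ fixed and $\|z_k\|\le r+1$. So $\langle f(x_k),\lambda\rangle$ is bounded along this subsequence for every $\lambda\in K$, and hence for every $\lambda\in V$. This contradicts the uniform boundedness principle and proves (6).

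The second assertion follows from the sequential Banach–Alaoglu theorem, the compactness of $X_{ad}$, and (7).

Finally, let $u_k\xrightarrow{\tau}\xi$. Along a subsequence choose $z_k$ with $u_k\le v+z_k$ and $\|z_k\|\to\liminf d(u_k,v)$. Passing to a further subsequence, we have $z_k\xrightarrow{\tau}z$. Since $\Lambda$ is $\tau$-closed, $\xi\le v+z$, and so $d(\xi,v)\le\|z\|\le\liminf d(u_k,v)$. □

**Remark 1:** Under each of the three hypotheses, the sequential $\tau$-closure of $A$ lies in $A+\Lambda$. It therefore has the same minimal elements as $A$. Thus $\mathrm{Eff}$ is the set of $(\Lambda,\tau)$-efficient solutions of [1], which is contained in the set of generalized solutions considered there.

Here the closure in [1] is read sequentially, which makes no difference when $A$ is bounded. For unbounded $A$ this reading is needed. Indeed, let $f(0)=e_1$ and $f(1/k)=\sqrt k\,e_k$ in $\ell_2$ with its natural cone. Then $0$ is the least element of the weak closure of $A$, but no sequence in $A$ converges weakly to it.

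**Lemma 4.2:** *Define a norm $|\cdot|\le\|\cdot\|$ on $Y$ by*

$$|y|=\begin{cases}\sum_j2^{-j}|\langle y,\lambda_j\rangle|&\text{under (S)},\\ \max\{d(y,0),d(0,y)\}&\text{under (W)},\\ \|y\|&\text{under (R)},\end{cases}$$

*where $\{\lambda_j\}$ is dense in the unit ball of $V$. Then $|u_{k+1}-u_k|\to0$ for every bounded almost decreasing sequence $\{u_k\}\subset A$.*

**Proof:** It suffices to prove the conclusion for the bounded decreasing sequence $\{v_k\}$ of Lemma 3.2. Under (S), $\langle v_k,\lambda\rangle$ converges for every $\lambda\in K$, hence for every $\lambda\in V$, and dominated convergence applies. Under (W), $\{v_k\}$ has a weak cluster point $v$, and $|v_k-v|\to0$ by Lemma 2.2. Under (R), $\{v_k\}$ converges in norm. □

## 5. On Quadratic Scalarization with a Sequence of Reference Points

We first show why neither (2) nor a fixed finite number of the constraints in (3) can serve our purpose.

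**Example 5.1** Let $Y=\mathbb R^2$, $\Lambda=\mathbb R^2_+$, $X_{ad}=[0,1]^2$ and $f(x)=x$, so that $\mathrm{Eff}=\{0\}$. For all $(\eta,\zeta)$ near $((0,1),(1,1))$, every point $(0,t)$ with $0\le t\le1/2$ solves (2).

Now let $Y=\ell_2$ with its natural cone, $X_{ad}=\{x:\ 0\le x(j)\le1/j\ \ \forall j\}$ and $f(x)=x$. Again $\mathrm{Eff}=\{0\}$. Problem (2) is feasible only if $(\eta,\zeta)$ belongs to one of the closed sets

$$\{(\eta,\zeta):\ \eta+\gamma\zeta\ge0\ \text{ for some }|\gamma|\le r\},\qquad r\in\mathbb N.$$

These sets are nowhere dense, because the pairs with $\eta(j)<0=\zeta(j)$ for some $j$ are dense.

Next, keep only $N$ constraints in (3). The tuples $(\eta_1,\dots,\eta_N)$ for which some index $j$ satisfies $\eta_n(j)>0$ for all $n\le N$ form an open dense set. For such a tuple and small $t>0$ we have $d(te_j,\eta_n)=d(0,\eta_n)$ for all $n\le N$. Hence the non-efficient point $te_j$ is a solution.

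Let $Z$ be the Banach space of sequences $z=(z_n)\subset Y$ with

$$\|z\|_Z^2=\sum_{n\ge1}2^{-n}\|z_n\|^2<\infty.$$

It is a Hilbert space if $Y$ is one. For $\eta\in Z$ we denote problem (3) by $Q(\eta)$. Every $x\in X_{ad}$ is admissible, with $z_n=f(x)-\eta_n$. For fixed $x$, the infimum of $\|z\|_Z^2$ equals $\Phi_\eta(f(x))$, where

$$\Phi_\eta(u)=\sum_{n\ge1}2^{-n}d(u,\eta_n)^2.$$

We define the optimal value and the solution set of $Q(\eta)$ by

$$m(\eta)=\inf_A\Phi_\eta,\qquad\mathrm{Sol}(\eta)=\{x\in X_{ad}:\ \Phi_\eta(f(x))=m(\eta)\}.$$

The infimum in (4) is attained under (S), in reflexive spaces and in Banach lattices. In these cases $\mathrm{Sol}(\eta)$ consists exactly of the $x$-components of the minimizers $(x,z)$ of (3).

Minkowski's inequality gives

$$\Big|\sqrt{\Phi_\eta(u)}-\sqrt{\Phi_{\eta'}(u)}\Big|\le\|\eta-\eta'\|_Z,\qquad\sqrt{\Phi_\eta(u)}\le\sqrt{\Phi_\eta(v)}+d(u,v).\tag{8}$$

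Thus $\sqrt m$ is 1-Lipschitz, and $\Phi_\eta$ is continuous and nondecreasing. In particular, $m(\eta)$ is also the infimum of $\Phi_\eta$ on $A+\Lambda$. Since $\Phi_\eta\ge\frac12d(\cdot,\eta_1)^2$, condition (6) makes the sublevel sets of $\Phi_\eta$ in $A$ bounded.

**Definition 5.2:** The problem $Q(\eta)$ is *well-posed* if there is $u(\eta)\in A$ with $\Phi_\eta(u(\eta))=m(\eta)$ such that every sequence $\{u_k\}\subset A$ with $\Phi_\eta(u_k)\to m(\eta)$ $\tau$-converges to $u(\eta)$.

This is Tikhonov well-posedness in the objective space. Uniqueness of $x$ cannot be required, since $f$ need not be injective.

**Lemma 5.3:** *(i) If $Q(\eta)$ is well-posed, then $\emptyset\ne\mathrm{Sol}(\eta)=f^{-1}(u(\eta))\subset\mathrm{Eff}$.*

*(ii) Assume (S) or (W), and let $\eta\in Z$. Every minimizing sequence of $\Phi_\eta$ in $A$ has a subsequence which $\tau$-converges to some $\xi\in A+\Lambda$ with $\Phi_\eta(\xi)=m(\eta)$. Moreover, $\mathrm{Sol}(\eta)\ne\emptyset$.*

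**Proof:** Part (i). Constant sequences show that $u(\eta)$ is the only minimizer in $A$. If $a\in A$ and $a\le u(\eta)$, then $a$ is a minimizer by monotonicity, so $a=u(\eta)$.

Part (ii). A minimizing sequence is bounded. Lemma 4.1 and Fatou's lemma give a subsequential limit $\xi\in A+\Lambda$ with $\Phi_\eta(\xi)\le m(\eta)$. If $a\in A$ and $a\le\xi$, then $m(\eta)\le\Phi_\eta(a)\le\Phi_\eta(\xi)$, so equality holds throughout. □

The next statement is the main step. The sets $L(\cdot,\cdot)$ are taken in $A$, and diameters refer to the norm $|\cdot|$ of Lemma 4.2.

**Proposition 5.4:** *Assume (S), (W) or (R). For every $\varepsilon>0$ the set*

$$U_\varepsilon=\{\eta\in Z:\ \operatorname{diam}L(\Phi_\eta,\alpha)\le\varepsilon\ \text{ for some }\alpha>0\}$$

*is open and dense in $Z$.*

**Proof:** Let $\eta\in U_\varepsilon$, with a corresponding $\alpha$. Choose $\delta>0$ such that $(\sqrt{m(\eta)}+3\delta)^2<m(\eta)+\alpha$. If $\|\eta'-\eta\|_Z<\delta$ and $u\in L(\Phi_{\eta'},\delta^2)$, then (8) gives

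$$\sqrt{\Phi_\eta(u)}\le\sqrt{m(\eta')}+2\delta\le\sqrt{m(\eta)}+3\delta.$$

Hence $L(\Phi_{\eta'},\delta^2)\subset L(\Phi_\eta,\alpha)$, and $U_\varepsilon$ is open.

To prove density, fix any $\eta\in Z$. By (6) there is $R$ such that $\|u\|\le R$ whenever $u\in A$ and $\frac12d(u,\eta_1)^2\le m(\eta)+1$. Fix $N\ge1$ and run the construction of Lemma 3.3 with

$$D=A,\qquad\delta=1,\qquad G_N=\sum_{n\le N}2^{-n}d(\cdot,\eta_n)^2.$$

We use the freedom of choice as follows. If $k>N$ and $\operatorname{diam}L(G_k,8^{-k})>\varepsilon$, we take $p_{k+1}$ in this set with $|p_{k+1}-p_k|>\varepsilon/2$, which is possible by the triangle inequality. In all other cases the choice is arbitrary.

Since $g_N\le m(\eta)$, Lemma 3.3(i) shows that every $u\in L(G_k,8^{-k})$ satisfies

$$\tfrac12d(u,\eta_1)^2\le G_k(u)\le m(\eta)+1,$$

and so $\|u\|\le R$. Thus $\{p_k\}$ is bounded and almost decreasing. By Lemma 4.2, $|p_{k+1}-p_k|\to0$. Consequently $\operatorname{diam}L(G_k,8^{-k})\le\varepsilon$ for some $k>N$.

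For this $k$ put $\alpha=8^{-k}/2$, choose $a\in L(G_k,\alpha)$, and set

$$\eta'=(\eta_1,\dots,\eta_N,p_{N+1},\dots,p_k,a,a,\dots).$$

Then $\Phi_{\eta'}\ge G_k$ and $m(\eta')\le\Phi_{\eta'}(a)=G_k(a)<g_k+\alpha$. Therefore $L(\Phi_{\eta'},\alpha)\subset L(G_k,2\alpha)$, which gives $\eta'\in U_\varepsilon$. Finally,

$$\|\eta'-\eta\|_Z^2\le\sum_{n>N}2^{-n}(R+\|\eta_n\|)^2.$$

As $R$ does not depend on $N$, the right-hand side tends to $0$ when $N\to\infty$. □

For random parameters we use the familiar principle that differentiability of a value function forces uniqueness. No smoothness of the norm is needed.

**Proposition 5.5:** *Suppose that $m$ is Gâteaux differentiable at $\eta$ and that $\{\eta_n\}$ is dense in $Y$. Then $\Phi_\eta$ has at most one minimizer on $A+\Lambda$.*

**Proof:** Let $u,u'$ be minimizers. Fix $n$ and put $a=d(u,\eta_n)$, $a'=d(u',\eta_n)$. Take any $z\in Y$ with $u\le\eta_n+z$. Let $h\in Z$ have $n$-th entry $z$ and all other entries zero. For $0<t<1$, convexity and the Lipschitz property of $d$ give

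$$d(u,\eta_n+tz)\le(1-t)a,\qquad d(u',\eta_n-tz)\le a'+t\|z\|.$$

We also have $m(\eta+th)\le\Phi_{\eta+th}(u)$ and $m(\eta-th)\le\Phi_{\eta-th}(u')$, with equality at $t=0$. Hence

$$m'(\eta)h\le-2^{1-n}a^2,\qquad-m'(\eta)h\le2^{1-n}a'\|z\|.$$

Adding these inequalities and taking the infimum over $z$, we get $a^2\le aa'$, so $a\le a'$. By symmetry $a=a'$.

Thus $d(u,\cdot)$ and $d(u',\cdot)$ agree on a dense set, and hence on $Y$. In particular $d(u,u')=d(u',u)=0$. Since $\Lambda$ is pointed, $u=u'$. □

## 6. On Generic Well-Posedness of the Problem (3)

We can now prove the main result. A centred Gaussian measure is called nondegenerate if every nonzero continuous linear functional has positive variance.

**Theorem 6.1:** *Assume (S), (W) or (R). Then the following assertions hold.*

*(a) There is a dense $G_\delta$ set $\mathcal G\subset Z$ such that $Q(\eta)$ is well-posed for every $\eta\in\mathcal G$. For these $\eta$ the set $\mathrm{Sol}(\eta)$ is nonempty, $f$ is constant on it, and all its elements are efficient.*

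*(b) Let $u^0\in f(\mathrm{Eff})$ and $\eta^0=(u^0,u^0,\dots)$. Then $\mathrm{Sol}(\eta^0)=f^{-1}(u^0)$, and*

$$d(f(x),u^0)\le2\|\eta-\eta^0\|_Z\qquad\forall\,\eta\in Z,\ \forall\,x\in\mathrm{Sol}(\eta).\tag{9}$$

*(c) Under (S) or (W), $\mathrm{Sol}(\eta)\neq\emptyset$ for every $\eta\in Z$, and the problem $Q(\eta^0)$ in (b) is well-posed. Every point of $f(\mathrm{Eff})$ is the $\tau$-limit of a sequence $u(\eta^k)$ with $\eta^k\in\mathcal G$.*

*(d) Under (S) or (W), suppose that $Y$ is separable. Let $\eta^k_n$, $k,n\in\mathbb N$, be independent random vectors with a common nondegenerate centred Gaussian law on $Y$. Then, with probability one, all the sequences $\eta^k=(\eta^k_n)_n$ belong to $Z$, all the problems $Q(\eta^k)$ are well-posed, and every point of $f(\mathrm{Eff})$ is the $\tau$-limit of a subsequence of $\{u(\eta^k)\}$.*

**Proof:** Part (a). By Proposition 5.4 and Baire's theorem, $\mathcal G=\bigcap_jU_{1/j}$ is a dense $G_\delta$ set. Let $\eta\in\mathcal G$, so that $\operatorname{diam}L(\Phi_\eta,\alpha)\to0$ as $\alpha\downarrow0$.

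We first find a minimizer $a\in A$. Under (S) or (W) it exists by Lemma 5.3(ii). Under (R), a minimizing sequence is Cauchy in norm. Its limit $\xi$ lies in $\overline A\subset A+\Lambda$, and any $a\in A$ with $a\le\xi$ is a minimizer.

The point $a$ belongs to every $L(\Phi_\eta,\alpha)$. Hence it is the only minimizer in $A$, and $|u_k-a|\to0$ for every minimizing sequence $\{u_k\}$. Under (R) this is $\tau$-convergence. Under (S) it implies $\tau$-convergence, because $\{u_k\}$ is bounded. Under (W), every subsequence has a further subsequence converging weakly to a minimizer in $A$, that is, to $a$. So $Q(\eta)$ is well-posed in all three cases, and Lemma 5.3(i) gives the rest.

Part (b). We have $\Phi_{\eta^0}=d(\cdot,u^0)^2$ and $m(\eta^0)=0$. Therefore $\mathrm{Sol}(\eta^0)=\{x:\ f(x)\le u^0\}=f^{-1}(u^0)$. For $x\in\mathrm{Sol}(\eta)$, (8) gives

$$d(f(x),u^0)\le\sqrt{m(\eta)}+\|\eta-\eta^0\|_Z\le2\|\eta-\eta^0\|_Z.$$

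Part (c). Solvability is contained in Lemma 5.3(ii). For $\eta=\eta^0$, a limit $\xi$ provided by that lemma satisfies $a\le\xi\le u^0$ for some $a\in A$. Since $u^0$ is minimal in $A$, we get $\xi=u^0$. This applies to every subsequence of a minimizing sequence, so $Q(\eta^0)$ is well-posed.

Now let $\eta^k\to\eta^0$, with every $Q(\eta^k)$ well-posed. By (9), $\{u(\eta^k)\}$ is a minimizing sequence for $\Phi_{\eta^0}$, and so $u(\eta^k)\xrightarrow{\tau}u^0$. By density, the $\eta^k$ can be taken in $\mathcal G$.

Part (d). We use two known facts about a nondegenerate centred Gaussian measure on a separable Banach space. It has a finite second moment and full support [16]. Also, every locally Lipschitz real function is Gâteaux differentiable almost everywhere with respect to it (Phelps [17]).

The first fact gives $\mathbb E\|\eta^k\|_Z^2<\infty$. So $\eta^k$ is a random element of the separable space $Z$. A continuous linear functional on $Z$ has the form $\sum_n\ell_n(z_n)$ with $\ell_n\in Y^*$. At $\eta^k$ it is a convergent sum of independent centred Gaussian variables, and its variance is positive unless all $\ell_n$ vanish. Thus the law of $\eta^k$ is a nondegenerate centred Gaussian measure on $Z$.

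Since $m$ is locally Lipschitz, it is almost surely Gâteaux differentiable at every $\eta^k$. By independence and full support, each set $\{\eta_n^k:\ n\in\mathbb N\}$ is almost surely dense in $Y$. Proposition 5.5 and Lemma 5.3(ii) now show that every $Q(\eta^k)$ is well-posed. Finally, almost surely the sequence $\{\eta^k\}$ visits each ball of a countable base of $Z$ infinitely often. Every $\eta^0$ from (b) is then the limit of a subsequence, and the argument of part (c) applies. □

**Remark 1:** Under (S), the approximation also takes place in the decision space. If $f(x_k)\xrightarrow{\tau}u^0\in f(\mathrm{Eff})$, then a subsequence of $\{x_k\}$ $\sigma$-converges to some $x$. By (7), $f(x)=u^0$, so $x$ is efficient.

**Remark 2:** Section 5 of [1] has the further standing assumption that $K$ has an algebraic interior point $\lambda_0$. We have not used it. If it is added to (S), the uniform boundedness principle gives $\|y\|\le C\langle y,\lambda_0\rangle$ on $\Lambda$. Then (R) holds as well, and (a) is valid in the norm topology.

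The approximation in (c) and (d) is then in norm too. Indeed, let $u_k\xrightarrow{\tau}u^0$ and $u_k\le u^0+z_k$ with $\|z_k\|\to0$. The elements $u^0+z_k-u_k\in\Lambda$ tend to zero weakly-$*$, and hence in norm.

**Remark 3:** Under (R), the one-sided estimate (9) cannot in general be improved to norm density of the values $u(\eta)$. In $A=\{0\}\cup\{e_1/j-e_j:\ j\ge2\}\subset\ell_2$, the point $0$ is minimal and isolated, while $d(e_1/j-e_j,0)\to0$. By (8), $0$ is not the optimal vector of any problem that is well-posed in norm.

The assumption on the cone in (R) is exactly the right one.

**Theorem 6.2:** *For a closed convex pointed cone $\Lambda$ in a Banach space $Y$, the following are equivalent, well-posedness being understood in norm.*

*(i) $\Lambda$ is fully regular.*

*(ii) For every problem (1) with closed bounded image, $Q(\eta)$ is well-posed for all $\eta$ in a dense $G_\delta$ subset of $Z$.*

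*(iii) For every problem (1) with closed bounded convex image, $Q(\eta)$ is well-posed for at least one $\eta\in Z$.*

**Proof:** Theorem 6.1(a) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails, and let $\{v_k\}$ be a bounded decreasing sequence which does not converge. Let $X_{ad}=A$ be its closed convex hull and let $f$ be the identity. Every convex combination of $v_1,\dots,v_j$ is greater than or equal to $v_j$. Since $\Phi_\eta$ is continuous and nondecreasing, $\Phi_\eta(v_k)\to m(\eta)$ for every $\eta$. So every $Q(\eta)$ has a divergent minimizing sequence, and (iii) fails. □

## 7. On the Order of Growth in Uniformly Convex Spaces

In this section we make well-posedness quantitative. For $q\ge2$, the space $Y$ is *$q$-uniformly convex* if there is $c>0$ such that

$$\Big\|\frac{a+b}2\Big\|^q+c\|a-b\|^q\le\frac{\|a\|^q+\|b\|^q}2\qquad\forall\,a,b\in Y.\tag{10}$$

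Such spaces are reflexive. Hilbert spaces satisfy (10) with $q=2$, and $L^p$, $1<p<\infty$, satisfies it with $q=\max\{2,p\}$; see [18].

**Lemma 7.1:** *Let $Y$ satisfy (10) and let $\Lambda$ be normal.*

*(i) For every $R>0$ there is $c_R>0$ such that, for $\|a\|,\|b\|\le R$,*

$$\Big\|\frac{a+b}2\Big\|^2+c_R\|a-b\|^q\le\frac{\|a\|^2+\|b\|^2}2.$$

*(ii) There is a lower semicontinuous function $h:Y\to\mathbb R$, bounded on bounded sets, such that $h(w+v)\ge h(w)+\|v\|^q$ for all $w\in Y$ and $v\in\Lambda$.*

**Proof:** Part (i). Put $\alpha=\|a\|$, $\beta=\|b\|$, $s=(\alpha+\beta)/2$ and $\rho=\|(a+b)/2\|\le s$. Taylor's formula and the mean value theorem give

$$\frac{\alpha^q+\beta^q}2-s^q\le q^2R^{q-2}\Big(\frac{\alpha-\beta}2\Big)^2,\qquad s^q-\rho^q\le q^2R^{q-2}(s^2-\rho^2).$$

Adding these inequalities and using (10), we obtain

$$c\|a-b\|^q\le q^2R^{q-2}\Big(\frac{\alpha^2+\beta^2}2-\rho^2\Big).$$

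Part (ii). By (10), $\max_\pm\|y\pm v\|^q\ge\|y\|^q+2^qc\|v\|^q$. Given $v_1,\dots,v_j\in\Lambda$, we can therefore choose signs $\varepsilon_i$ successively so that

$$\Big\|\sum\varepsilon_iv_i\Big\|^q\ge2^qc\sum\|v_i\|^q.$$

The signed sum is a difference of two elements lying between $0$ and $\sum v_i$, so its norm is at most $2\nu\|\sum v_i\|$. Hence

$$\sum\|v_i\|^q\le C_0\Big\|\sum v_i\Big\|^q,\qquad C_0=\nu^q/c.\tag{11}$$

Define

$$h(w)=\sup\Big\{\sum\|v_i\|^q-2^qC_0\Big\|w-\sum v_i\Big\|^q\Big\},$$

where the supremum is over all finite, possibly empty, families in $\Lambda$. The empty family gives $h(w)\ge-2^qC_0\|w\|^q$. From (11) and $\|\sum v_i\|^q\le2^q(\|w\|^q+\|w-\sum v_i\|^q)$ we get $h(w)\le2^qC_0\|w\|^q$. As a supremum of continuous functions, $h$ is lower semicontinuous. Appending $v$ to a family gives $h(w+v)\ge h(w)+\|v\|^q$. □

**Theorem 7.2:** *Let $Y$ be $q$-uniformly convex and let $\Lambda$ be normal. Assume that (6) holds and that $\overline A\subset A+\Lambda$. Then, for every $\eta$ in a dense subset of $Z$ consisting of bounded sequences, there are $u^0\in f(\mathrm{Eff})$ and $\kappa>0$ such that*

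$$\Phi_\eta(u)\ge\Phi_\eta(u^0)+\kappa\min\{1,\|u-u^0\|^q\}\qquad\forall\,u\in A.\tag{12}$$

*In particular, this holds under (S) whenever $Y$ is $q$-uniformly convex.*

**Proof:** Fix any $\eta\in Z$. We construct a parameter $\eta'$ close to $\eta$ for which (12) holds. The set

$$A_0=\{u\in\overline A:\ \tfrac12d(u,\eta_1)^2\le m(\eta)+2\}$$

is closed and, by (6), lies in a ball $\{\|u\|\le R_0\}$. Fix $N\ge2$ and put

$$\mu=2^{-N},\qquad S=\sum_{n<N}2^{-n}d(\cdot,\eta_n)^2,\qquad s=\inf_{A_0}S,\qquad R=5R_0+2.$$

Since $A_0$ contains a minimizing sequence of $\Phi_\eta$, we have $s\le m(\eta)$. Let $h$ be as in Lemma 7.1, and choose $t>0$ such that $t|h(w)|\le\mu/8$ for $\|w\|\le R$.

*Step 1: an auxiliary minimizer.* Equip $Y\times Y$ with the norm $(\|u\|^2+\|w\|^2)^{1/2}$ and the cone $\Lambda\times\Lambda$. This cone is fully regular by Lemma 2.2. The function $d^2$ of the product is the sum of those of the two factors. Apply Lemma 3.3(ii) in this space, with $\delta=\mu/4$ and

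$$D=A_0\times\{\|w\|\le R\},\qquad G_N(u,w)=S(u)+\frac\mu2\|u-w\|^2+th(w).$$

Taking $w=u$ shows that $\inf_DG_N\le s+\mu/8$. We obtain points $(u_n,w_n)\in D$, $n>N$, and a point $(u^0,w^0)$ which minimizes on $D$ the function

$$T(u)+\frac\mu2\|u-w\|^2+th(w)+W(w),\tag{13}$$

where

$$T=S+\sum_{n>N}2^{-n}d(\cdot,u_n)^2,\qquad W=\sum_{n>N}2^{-n}d(\cdot,w_n)^2.$$

The minimum is at most $s+3\mu/8$. With $z^0=(u^0-w^0)/2$ it follows that

$$T(u^0)+2\mu\|z^0\|^2\le s+\mu/2.\tag{14}$$

Since $T(u^0)\ge s$, we get $\|z^0\|\le1/2$ and $\|w^0\|\le R_0+1$.

*Step 2: the new parameter.* Put $y=u^0-z^0=w^0+z^0$ and

$$\eta'=(\eta_1,\dots,\eta_{N-1},y,u_{N+1},u_{N+2},\dots).$$

The entries with index $n\ge N$ have norm at most $R_0+1$. So $\eta'$ is a bounded sequence, and $\|\eta'-\eta\|_Z\to0$ as $N\to\infty$. Moreover, $\Phi_{\eta'}=T+\mu\,d(\cdot,y)^2$, and (14) gives

$$\Phi_{\eta'}(u^0)\le T(u^0)+\mu\|z^0\|^2\le m(\eta)+1.\tag{15}$$

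*Step 3: the growth estimate.* If $u\in\overline A\setminus A_0$, then $\Phi_{\eta'}(u)>m(\eta)+2\ge\Phi_{\eta'}(u^0)+1$.

Let $u\in A_0$. By reflexivity there is $z$ with $u\le y+z$ and $\|z\|=d(u,y)$. Then $\|z\|\le\|u-y\|\le2R_0+1/2$. Put

$$v=y+z-u\in\Lambda,\qquad w=w^0-v.$$

We have $\|v\|\le4R_0+1$, so $\|w\|\le R$ and $(u,w)\in D$. Furthermore,

$$u-w=z+z^0,\qquad W(w)\le W(w^0),\qquad h(w)\le h(w^0)-\|v\|^q.$$

Comparing the values of (13) at $(u,w)$ and $(u^0,w^0)$, we find

$$T(u)+\frac\mu2\|z+z^0\|^2\ge T(u^0)+2\mu\|z^0\|^2+t\|v\|^q.$$

On the other hand, Lemma 7.1(i) gives

$$\frac\mu2\|z+z^0\|^2\le\mu\|z\|^2+\mu\|z^0\|^2-2\mu c_R\|z-z^0\|^q.$$

These two inequalities and (15) yield

$$\Phi_{\eta'}(u)=T(u)+\mu\|z\|^2\ge\Phi_{\eta'}(u^0)+t\|v\|^q+2\mu c_R\|z-z^0\|^q.$$

Since $u-u^0=(z-z^0)-v$, inequality (12) holds for $\eta'$ on all of $\overline A$, with

$$\kappa=\min\{1,\ 2^{1-q}t,\ 2^{2-q}\mu c_R\}.$$

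*Step 4: efficiency.* Because $u^0\in\overline A\subset A+\Lambda$, there is $a\in A$ with $a\le u^0$. Every such $a$ satisfies $\Phi_{\eta'}(a)\le\Phi_{\eta'}(u^0)$, so $a=u^0$ by Step 3. Hence $u^0\in f(\mathrm{Eff})$.

It remains to check the last sentence of the theorem. Under (S), Lemma 4.1 gives (6) and $\overline A\subset A+\Lambda$. The set of all $a$ such that $0\le a\le b$ for some $b$ with $\|b\|\le1$ is pointwise bounded on $K-K=V$. It is therefore norm bounded, and $\Lambda$ is normal. □

**Remark 1:** For the parameters of Theorem 7.2, finitely many constraints give an exponentially accurate answer. Let $S_N$ be the $N$-th partial sum of $\Phi_\eta$, and let $u\in A$ satisfy $S_N(u)\le\inf_AS_N+\alpha$ with $0\le\alpha\le1$. By (6), such points are bounded independently of $N$ and $\alpha$. Since $\eta$ is a bounded sequence,

$$\Phi_\eta(u)\le S_N(u)+C2^{-N}\le\Phi_\eta(u^0)+\alpha+C2^{-N}.$$

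Thus $\min\{1,\|u-u^0\|^q\}\le\kappa^{-1}(\alpha+C2^{-N})$, where $C$ does not depend on $N$ or $\alpha$.

The exponent in (12) cannot be lowered, even for a single parameter.

**Example 7.3** Let $Y=\ell_q$, $q\ge2$, with its natural cone, and let $A$ be the closed unit ball. Fix any $\eta\in Z$ and $u^0\in A$. For small $\varepsilon>0$ put $u=(1-2\varepsilon^q)u^0-\varepsilon e_j$. As $j\to\infty$,

$$\|u\|^q\to(1-2\varepsilon^q)^q\|u^0\|^q+\varepsilon^q<1,$$

so $u\in A$ for large $j$. We have $d(u,u^0)\le2\varepsilon^q$, and (8) gives $\Phi_\eta(u)-\Phi_\eta(u^0)\le C\varepsilon^q$. At the same time, $\|u-u^0\|\ge\varepsilon-2\varepsilon^q$. Letting $\varepsilon\to0$, we see that (12) fails with every exponent smaller than $q$.
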